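\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathbf{A}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Reduce Without Rank: A Direct Proof for Arbitrary Sets of Jointly Sparse Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Mishali and Eldar states that the common support of a possibly infinite set of jointly sparse vectors can be found from one finite system, whose data is any matrix spanning the measurements. Their proof rests on a Kruskal-rank uniqueness theorem and a rank-preservation lemma. In this paper, we prove the theorem in a few lines from the definitions of span and support. The argument involves no rank, basis or factorization, and quotes no auxiliary result. It shows that the Kruskal-rank hypothesis can be deleted from the statement. We then apply the same argument to the random reduction to a single measurement vector, and find that this reduction succeeds with probability one whenever the original sparse solution is unique.
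\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} vectors can often be identified from far fewer linear measurements than their length. The basic problem of compressed sensing has a single measurement vector (SMV). When several unknown vectors share their non-zero locations, one obtains the model of multiple measurement vectors (MMV) \cite{Cotter},\cite{Chen}. Sampling of analog signals leads further to infinite measurement vectors (IMV), in which the unknowns may depend on a continuous parameter such as frequency.

The main theorem of Mishali and Eldar \cite[Theorem~2]{ME} reduces IMV to MMV without discretization. The measurements may be replaced by any matrix with the same span, and the resulting finite system has a unique sparse solution with the original support. A preliminary version, based on factoring a correlation matrix, appeared in \cite{SBR}. Heckel and B\"olcskei \cite[Section~5.1]{HB} later unified several reductions of this type by expanding the measured functions in a basis. For finitely many vectors, Kim, Lee and Ye \cite{KLY} pass to full column rank by a singular value decomposition, and Petrosyan, Tran and Webster \cite[Theorem~4]{PTW} give a short justification of that step. These treatments all construct a change of coordinates between the original and the reduced data.

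Our main contribution is a proof that needs no such construction. The two systems are solvable on exactly the same sets of columns. Moreover, a discrepancy between two solutions of the reduced system is a null vector, which can be added to the solution of the original system. These two remarks transfer both the support and the uniqueness, so there is no need to establish uniqueness afresh for the reduced system.

A second contribution concerns the random reduction of MMV to SMV \cite[Theorem~3]{ME}. It follows from the same argument, and its almost sure conclusion also requires no condition on the Kruskal-rank.

Section~\ref{SecModel} sets up the model. The proof of the main theorem is given in Section~\ref{SecInf}, where it is also compared with earlier proofs. Section~\ref{SecFin} treats the random reduction, and Section~\ref{SecEx} illustrates the hypotheses on a small example.

\section{Infinite-Measurement-Vectors Model}\label{SecModel}

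Fix an $m\times n$ matrix $\A$ over $\mathbb{F}=\mathbb{R}$ or $\mathbb{C}$ and a non-empty index set $\Lambda$ of any cardinality. Given measurements $\y(\Lambda)=(\y(\lambda))_{\lambda\in\Lambda}$, a \emph{solution set} is an indexed family $\x(\Lambda)$ satisfying
\begin{equation}\label{IMV}
\y(\lambda)=\A\x(\lambda),\quad\lambda\in\Lambda.
\end{equation}
No regularity in $\lambda$ is assumed.

\subsection{Joint Sparsity}

We follow the notation of \cite{ME}. The support $I(\x)$ of a vector is the set of indices of its non-zero entries, and
\[
I(\x(\Lambda))=\bigcup_{\lambda\in\Lambda}I(\x(\lambda)).
\]
A family is \emph{supported in} $T$ if its support is a subset of $T$, and is \emph{$K$-sparse} if its support has at most $K$ elements. A matrix is regarded as the family of its columns, and $\R(\cdot)$ denotes its column span. For $T\subseteq\{1,\dots,n\}$, the columns of $\A$ indexed by $T$ form the matrix $\A_T$, with $\R(\A_\emptyset)=\{\mathbf{0}\}$.

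\subsection{Uniqueness in IMV Models}

\begin{definition}
The Kruskal-rank $\sigma(\A)$ is the largest $q\leq n$ for which any $q$ columns of $\A$ are linearly independent.
\end{definition}

The theorem of \cite{ME} has two hypotheses on (\ref{IMV}). The first is that it has a unique $K$-sparse solution set. The second is
\begin{equation}\label{Kruskal}
\sigma(\A)\geq 2K-r+1,\qquad r=\dim\Span(\y(\Lambda)).
\end{equation}
We shall use only the first. When a $K$-sparse solution set exists, the second is known to imply the first \cite[Proposition~1]{ME}. This fact plays no part in our proofs. We include it so that a reader who prefers to start from (\ref{Kruskal}) also has a complete argument. The proof is a form of the classical dimension count \cite{WZ},\cite{Chen}.

\begin{proposition}\label{PropUniq}
Under (\ref{Kruskal}), the system (\ref{IMV}) has at most one $K$-sparse solution set.
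\end{proposition}

\begin{IEEEproof}
Let two such solution sets have supports $S$ and $T$. Both $\R(\A_S)$ and $\R(\A_T)$ contain $\Span(\y(\Lambda))$, so
\[
\rank(\A_{S\cup T})=\dim\bigl(\R(\A_S)+\R(\A_T)\bigr)\leq 2K-r<\sigma(\A).
\]
Hence $\A_{S\cup T}$ has fewer than $\sigma(\A)$ columns, and these are therefore independent. At each $\lambda$ the two solutions differ by a null vector of $\A$ supported in $S\cup T$, which must be zero.
\end{IEEEproof}

\section{Dimension Reduction for Infinite $\Lambda$}\label{SecInf}

\subsection{Paradigm}

By the definition of span, $\R(\A_T)$ consists of the vectors $\A\x$ with $I(\x)\subseteq T$. Thus a system with matrix $\A$, finite or infinite, has a solution supported in $T$ exactly when all its measurement vectors lie in the subspace $\R(\A_T)$. This way of looking at supports is familiar from subspace methods in array processing and spectrum-blind sampling \cite{Schmidt},\cite{FB},\cite{DE}.

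\subsection{Method}

The following is \cite[Theorem~2]{ME} with the hypothesis (\ref{Kruskal}) removed. The columns of $\V$ need not be independent, and the support may have fewer than $K$ elements.

\begin{theorem}\label{ThMain}
Let $\bar\x(\Lambda)$ be the only $K$-sparse solution set of (\ref{IMV}), and let $S$ be its support. For any matrix $\V$ with $\R(\V)=\Span(\y(\Lambda))$, exactly one $K$-sparse matrix $\bar\U$ solves
\begin{equation}\label{VAU}
\V=\A\U,
\end{equation}
and its support is $S$.
\end{theorem}

\begin{IEEEproof}
A subspace contains a set if and only if it contains its span. So for every $T\subseteq\{1,\dots,n\}$,
\begin{equation}\label{Same}
\y(\Lambda)\subseteq\R(\A_T)\iff\R(\V)\subseteq\R(\A_T).
\end{equation}
Taking $T=S$ gives a solution $\bar\U$ of (\ref{VAU}) that is supported in $S$, and hence $K$-sparse.

Let $\U$ be any $K$-sparse solution of (\ref{VAU}). Taking $T=I(\U)$ gives a solution set of (\ref{IMV}) supported in $I(\U)$. Being $K$-sparse, it equals $\bar\x(\Lambda)$, so
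\begin{equation}\label{Chain}
I(\bar\U)\subseteq S\subseteq I(\U).
\end{equation}

If $\z$ is a column of $\U-\bar\U$, then $\A\z=\mathbf{0}$, so the family $\bar\x(\lambda)+\z$ solves (\ref{IMV}). By (\ref{Chain}) this family is supported in $I(\U)$, so it too equals $\bar\x(\Lambda)$, and $\z=\mathbf{0}$. Therefore $\U=\bar\U$, and (\ref{Chain}) gives $I(\bar\U)=S$.
\end{IEEEproof}

The recovery formula of \cite{ME} also holds without (\ref{Kruskal}). A non-zero null vector supported in $S$ could be added to $\bar\x(\Lambda)$ to give a second $K$-sparse solution set. Hence $\A_S$ has independent columns, and the entries of $\bar\x(\lambda)$ on $S$ are $\A_S^\dagger\y(\lambda)$, where $\dagger$ denotes the pseudo-inverse.

\subsection{Comparison with Earlier Proofs}

The proof in \cite{ME} selects $r$ independent measurements to form an intermediate system $\Y=\A\X$. It invokes Proposition~\ref{PropUniq} twice, having derived that proposition from the MMV uniqueness theorem of \cite{Cotter},\cite{Chen}. A rank-preservation lemma from \cite{SBR} is applied twice to show that the selection loses no index of $S$. Finally, $\V$ is factored as $\Y\mathbf{R}$, and independence of the rows of $\mathbf{R}$ is used to rule out cancellation. None of these steps occurs above, and (\ref{Chain}) replaces both arguments about lost indices.

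The shortest earlier argument that we know is that of \cite[Theorem~4]{PTW}. It is stated for finite $\Lambda$ and for $\V$ of full column rank, and assumes that $\A$ is injective on all $K$-sparse matrices of rank at least $r$. It uses an orthogonal factorization of the data and two preliminary results, one on rank preservation and one on uniqueness. Its last step carries the reduced solution back to the original system and appeals to uniqueness there. That step is the closest antecedent of our derivation of (\ref{Chain}).

Adding a null vector to a solution is also a standard device: it is the usual reason that a unique sparse representation uses independent columns. The simplification here comes from combining it with (\ref{Same}), after which the factorization and the preliminary results are no longer needed.

\section{Dimension Reduction for Finite $\Lambda$}\label{SecFin}

\subsection{Objective}

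When $\Lambda$ has $d$ elements, (\ref{IMV}) reads
\begin{equation}\label{MMV}
\Y=\A\X,
\end{equation}
with $\Y$ of size $m\times d$. The second reduction of \cite{ME}, on which the ReMBo algorithm of that paper is built, replaces $\Y$ by one random combination $\Y\ba$ of its columns. It is proved there under the assumption $\sigma(\A)\geq 2K$.

A single vector cannot in general span $\R(\Y)$. However, the proof of Theorem~\ref{ThMain} used the hypothesis on $\V$ only to obtain (\ref{Same}). It therefore suffices to verify (\ref{Same}) for $\V=\Y\ba$.

\subsection{Method}

As in \cite{ME}, we use the fact that a random vector with a density almost surely avoids a finite union of proper subspaces. The subspaces we choose are of the kind used in proofs of generic uniqueness, such as \cite{BD}. The resulting statement contains \cite[Theorem~3]{ME}.

\begin{theorem}\label{ThRandom}
Let $\bar\X$ be the only $K$-sparse solution of (\ref{MMV}), and let $\ba$ be a random vector having a density with respect to Lebesgue measure on $\mathbb{F}^d$.
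\begin{enumerate}
\item With probability one, $\bar\X\ba$ is the only $K$-sparse solution of $\Y\ba=\A\x$, and $I(\bar\X\ba)=I(\bar\X)$.
\item If $\sigma(\A)\geq 2K$, then the uniqueness holds for every value of $\ba$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The vector $\bar\X\ba$ is always a $K$-sparse solution. For each $T\subseteq\{1,\dots,n\}$, the subspace
\[
L_T=\{\mathbf{b}\in\mathbb{F}^d\,|\,\Y\mathbf{b}\in\R(\A_T)\}
\]
equals $\mathbb{F}^d$ if $\R(\Y)\subseteq\R(\A_T)$, and is proper otherwise. With probability one, $\ba$ lies in none of the finitely many proper $L_T$. In that event (\ref{Same}) holds for $\V=\Y\ba$, and the proof of Theorem~\ref{ThMain} gives the first claim.

For the second claim, two $K$-sparse solutions differ by a $2K$-sparse null vector of $\A$, which vanishes when $\sigma(\A)\geq 2K$.
\end{IEEEproof}

\section{Numerical Example}\label{SecEx}

Take $K=2$ and
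\[
\A=\begin{bmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{bmatrix},\qquad\sigma(\A)=3.
\]
The first two columns span the plane $y_3=0$. The other five pairs span the planes $y_1=0$, $y_2=0$, $y_1=y_2$, $y_1=y_3$ and $y_2=y_3$. The vector $(a_1,a_2,0)^T$ avoids all five exactly when $a_1a_2(a_1-a_2)\neq0$.

First let $\y(\lambda)=\lambda(1,2,0)^T$ for $\lambda\in[0,1]$. The measurement at $\lambda=1$ forces the support $\{1,2\}$, so there is exactly one $2$-sparse solution set. Theorem~\ref{ThMain} applies, whereas (\ref{Kruskal}) would require $\sigma(\A)\geq4$. Thus Theorem~\ref{ThMain} is strictly more general than the original statement. This is consistent with the necessity result of Davies and Eldar \cite[Theorem~2]{DE}, which shows that when (\ref{Kruskal}) fails, \emph{some} signal of the given sparsity and rank is not identifiable.

Next let $\Y$ consist of the first two columns of $\A$. Then (\ref{MMV}) has a unique $2$-sparse solution, and the first claim of Theorem~\ref{ThRandom} applies although $\sigma(\A)<2K$. For $\ba=(1,1)^T$, the merged system has the two solutions $(1,1,0,0)^T$ and $(0,0,-1,1)^T$. The additional hypothesis in the second claim therefore cannot be dropped.

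\section{Conclusions}

Two systems with the same matrix that are solvable on the same sets of columns agree on whether the $K$-sparse solution is unique and, if it is, on its support. Both reductions of Mishali and Eldar are instances of this fact. Passing to a spanning matrix preserves those sets of columns always, and random merging preserves them almost surely. The Kruskal-rank remains useful for certifying that the original problem has a unique solution, but any other certificate of uniqueness serves equally well.

\end{document}
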